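# High Dimensional EM Algorithm: Optimal Truncation and the Exact Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We sharpen the general convergence theorem of Wang, Gu, Ning and Liu for the sparse expectation-maximization (EM) algorithm. That theorem assumes that the population M-step contracts by a factor $\rho<1$ and that the sample M-step has entrywise error $\epsilon$ at $\widehat s$-sparse points. For an $s$-sparse parameter it needs $\widehat s\gtrsim s/(1-\rho)^2$, and its error bound is of order $\sqrt s\,\epsilon/(1-\rho)^2$. We prove three results. (i) Under the same conditions, a new truncation step gives geometric convergence whenever $\widehat s>s/[4\rho^2(1-\rho^2)]$, and with $\widehat s=s$ if $\rho<1/\sqrt2$. The statistical error is at most $4\sqrt s\,\epsilon/(1-\rho)$ once $\widehat s\ge 2s/(1-\rho)$. (ii) The threshold is exact. Below it, every algorithm that sees the data only through M-steps needs exponentially many of them in the worst case. (iii) When the M-step is a sample average with sub-exponential entries, a one-pass version attains the rate $(1-\rho)^{-1}\sqrt{s\log(ed/s)/n}$. This rate is minimax optimal over such models, jointly in $s$, $d$, $n$ and $\rho$.

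## 1 Introduction

The EM algorithm (Dempster et al., 1977) fits a latent variable model by iterating a map $M_n$ computed from $n$ observations. Balakrishnan et al. (2017) explain its local behavior by comparing $M_n$ with a population map $M$, which contracts toward the true parameter $\beta^*$ by a factor $\rho<1$. This factor reflects the fraction of missing information. It is close to one when mixture components overlap or when much of the data is unobserved.

Wang, Gu, Ning and Liu (2014), henceforth WGNL, extend this theory to an $s$-sparse $\beta^*\in\mathbb R^d$ with $d\gg n$. They keep the $\widehat s$ largest entries after each M-step, so they need the bound $\|M_n(\beta)-M(\beta)\|_\infty\le\epsilon$ only at $\widehat s$-sparse points. We call their main result, Theorem 3.4 of that paper, the WGNL theorem. For a basin of radius $R$ and $\rho$ near one, it states that

$$\widehat s\gtrsim\frac{s}{(1-\rho)^2},\quad \sqrt{\widehat s}\,\epsilon\lesssim(1-\rho)^2R\quad\Longrightarrow\quad\|\beta^{(t)}-\beta^*\|\lesssim\rho^{t/2}R+\frac{\sqrt{\widehat s}\,\epsilon}{1-\rho}.\tag{1.1}$$

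Each iteration uses a fresh batch of data. If one observation contributes noise of scale $\sigma$, the resulting error bound is of order $\sigma(1-\rho)^{-5/2}\sqrt{s\log d\log n/n}$.

We determine what can be achieved under these conditions. Put

$$\alpha=s/\widehat s,\qquad\Gamma_*=\Big(\frac{2}{1+\sqrt{1-\alpha}}\Big)^{1/2}.$$

Our contributions are the following.

- We construct a truncation step that increases the distance to every $s$-sparse vector by a factor of at most $\Gamma_*$, in root mean square. If $\rho\Gamma_*<1$, the resulting EM iterates satisfy

$$\|\beta^{(t)}-\beta^*\|\le\underbrace{(\rho\Gamma_*)^t\,\|\beta^{\rm init}-\beta^*\|}_{\text{Optimization Error}}+\underbrace{\frac{2\sqrt s\,\epsilon}{1-\rho\Gamma_*}}_{\text{Statistical Error}}\tag{1.2}$$

  with high probability (Theorem 3.4).

- We prove a converse for all algorithms that access the data through M-steps (Theorem 4.1). If $\rho\Gamma_*>1$, then $e^{\Omega(s)}$ M-steps are needed to improve appreciably on the initial point, even without noise. If $\rho\Gamma_*<1$, the statistical error in (1.2) is optimal up to the factor $(1-\alpha)^{1/4}$ among algorithms using $e^{o(s)}$ M-steps.

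- For M-steps that are sample averages, which includes every gradient M-step, we remove the cost of resampling. The error becomes $\sigma(1-\rho)^{-1}\sqrt{s\log(ed/s)/n}$ (Theorem 3.5), and there is a latent variable model in which no estimator does better (Proposition 4.3).

Like the WGNL theorem, our upper bounds are local: they require an initial point in the basin.

**Comparison with Related Work:** Zhu et al. (2017) add variance reduction to the WGNL algorithm and retain hard truncation. Yi and Caramanis (2015) replace truncation by a penalty. Their general theorem requires a multiple of the contraction factor to be below one, which excludes $\rho$ near one. Cai et al. (2019), Zhang et al. (2020) and Wang et al. (2023) analyze penalized EM in particular mixtures with unknown weights and covariance, the first and third without resampling. They assume a large signal-to-noise ratio, so that the contraction is strong.

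The exact expansion factor of hard truncation is due to Shen and Li (2018). For $d\ge s+\widehat s$ its square is $1+(\alpha+\sqrt{\alpha^2+4\alpha})/2$. Inserting it in the WGNL argument improves the constants but leaves the order $(1-\rho)^{-2}$, which is unavoidable for hard truncation (Proposition 4.2). The table lists the ratio $\widehat s/s$ that each analysis requires.

| | $\rho\to1$ | $\rho=0.9$ | $\rho=0.99$ |
|---|---|---|---|
| WGNL theorem (at least) | $16/(1-\rho)^2$ | 1296 | 156816 |
| Hard truncation, Shen–Li bound | $1/[4(1-\rho)^2]$ | 22.4 | 2475 |
| Algorithm 1 below | $1/[2(1-\rho)]$ | 4.3 | 49.3 |
| Algorithm 2 below, and the lower bound | $1/[8(1-\rho)]$ | 1.6 | 12.8 |

The closest work in optimization is that of Liu and Barber (2020). They show that shrinking the retained entries reduces the required sparsity from quadratic to linear in the condition number, and Algorithm 1 follows this idea. Axiotis and Sviridenko (2022) obtain linear dependence by adaptive regularization. Both analyses use an objective with restricted strong convexity, which the WGNL conditions do not supply. The optimality result of Liu and Barber is within a class of thresholding operators, while Theorem 4.1 allows arbitrary memory and computation.

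Several of our tools are known. Algorithm 2 combines firm thresholding (Gao and Bruce, 1997), unbiased sparsification (Wangni et al., 2018) and systematic sampling (Madow, 1949). Averages of sparse vectors and the quantity $\sqrt{1-\alpha}$ also appear in the sharp restricted isometry theory of Cai and Zhang (2014). The denoising step is that of Donoho (1995), and the lower bound uses a resisting oracle in the sense of Nemirovski and Yudin (1983).

The one-pass algorithm adapts multistage mirror descent (Agarwal et al., 2012; Juditsky et al., 2023), with the updates of Kivinen and Warmuth (1997). Those multistage methods treat convex objectives and evaluate gradients at dense points. They also measure the noise in the sup-norm, which would cost a further logarithm here.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries, $\mathbf 1_S$ for the indicator vector of $S$, and $x_S$ for $x$ with the entries outside $S$ set to zero. Soft thresholding is $\mathrm{soft}(x,\lambda)_j=\mathrm{sign}(x_j)(|x_j|-\lambda)_+$. The integer $s\le d$ is a known upper bound on $\|\beta^*\|_0$, and $\widehat s\ge s\ge1$. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

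Section 2 describes the algorithms. Upper bounds are stated in §3 and lower bounds in §4. The main proofs are in §5, and §6 concludes. Appendix A proves the two truncation lemmas.

## 2 Methodology

Let $Q_n(\beta';\beta)$ be the average conditional expectation, under parameter $\beta$, of the complete-data log-likelihood at $\beta'$. Computing it is the E-step. The M-step $M_n(\beta)$ is either the maximizer of $Q_n(\cdot\,;\beta)$ or one gradient ascent step on it from $\beta$. Replacing $Q_n$ by its expectation $Q$ defines $M$. We leave these steps unchanged and redesign the truncation step (T-step).

### 2.1 Two Implementations of the T-step

Define

$$u=\sqrt{1-\alpha},\qquad\Gamma_1=\frac{1+\sqrt{5-4u}}2,\qquad\text{so that}\quad\Gamma_1^2-\Gamma_1=1-u,\quad\Gamma_*^2=\frac2{1+u}.\tag{2.1}$$

Both $\Gamma_1$ and $\Gamma_*$ lie in $(1,1+\alpha]$. A T-step maps $x\in\mathbb R^d$ to a finitely supported distribution $\mathcal T(x)$ on $\widehat s$-sparse vectors. If $\|x\|_0\le\widehat s$, both implementations return the point mass at $x$. Otherwise they proceed as follows.

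**Algorithm 1** Shrinkage Implementation of the T-step

1. Let $A$ index the $\widehat s$ largest $|x_j|$, and let $\tau$ be the next largest magnitude.
2. **Output:** the point mass at $q$, where $q_j=\mathrm{sign}(x_j)(|x_j|-u\tau)\,\mathbb 1\{j\in A\}$.

**Algorithm 2** Rounding Implementation of the T-step

1. Find $\tau>0$ such that the numbers $p_j=\min\{1,\Gamma_*^2(|x_j|/\tau-1/2)_+\}$ sum to $\widehat s$.
2. Set $a_j=\max\big\{\tau,\ \min\{|x_j|,\ \Gamma_*^2(|x_j|-\tau/2)\}\big\}$.
3. Let $P_j=p_1+\dots+p_j$ with $P_0=0$. For $U$ uniform on $[0,1)$, let $A=\{j:[P_{j-1},P_j)\text{ meets }U+\mathbb Z\}$.
4. **Output:** the law of $q$, where $q_j=\mathrm{sign}(x_j)\,a_j\,\mathbb 1\{j\in A\}$.

In line 1 the sum decreases continuously from $\|x\|_0$ to $0$ as $\tau$ grows. It is piecewise linear in $1/\tau$, so a solution can be found by sorting. The intervals in line 3 partition $[0,\widehat s)$ and have length at most one. Hence $|A|=\widehat s$ always, and $\mathbb P(j\in A)=p_j$.

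The set $A$ changes only when $U$ crosses the fractional part of some $P_j$, so $\mathcal T(x)$ has at most $d$ atoms. The symbol $\mathsf E_{q\sim\mathcal T(x)}$ denotes the finite weighted sum over these atoms, which the algorithms compute exactly.

We associate three constants with each implementation:

$$(\Gamma,L,J)=(\Gamma_1,\Gamma_1,1)\ \text{ for Algorithm 1},\qquad(\Gamma,L,J)=(\Gamma_*,4,d)\ \text{ for Algorithm 2}.\tag{2.2}$$

They bound the root mean square expansion, the worst-case expansion and the number of atoms. Throughout, $\bar\rho=\rho\Gamma$.

### 2.2 High Dimensional EM with Resampling

**Algorithm 3** High Dimensional EM with the New T-step

1. **Parameters:** $s$, $\widehat s$, a threshold $\lambda$, and the number of iterations $T$.
2. Split the data into $T$ batches of size $n/T$, and set $\beta^{(0)}=\beta^{\rm init}$.
3. **For** $t=0,\dots,T-1$:
   - **T-step:** compute $\mathcal T(\beta^{(t)})$.
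   - **E-step and M-step:** on the next batch, compute $y=\mathsf E_{q\sim\mathcal T(\beta^{(t)})}M_{n/T}(q)$.
   - **Denoising:** set $\beta^{(t+1)}=\mathrm{soft}(y,\lambda)$.

With Algorithm 1 there is one M-step per iteration. With Algorithm 2 there are up to $d$, all on the same batch. In either case the E-step is evaluated only at $\widehat s$-sparse vectors.

### 2.3 A One-Pass Version

Suppose that $M_n(\beta)=n^{-1}\sum_iM_1(\beta;Y_i)$. The noise can then be averaged across iterations. Given $r_0\ge\|\beta^{\rm init}-\beta^*\|$, let $\Pi$ be the Euclidean projection onto the ball of radius $r_0$ around $\beta^{\rm init}$. Define

$$\Phi(z)=\log\Big(\frac12+\frac1{2d}\sum_{j=1}^d\cosh z_j\Big).$$

**Algorithm 4** One-Pass High Dimensional EM

1. **Parameters:** $s$, $\widehat s$, $r_0$, $\sigma$, $\delta$, $\omega=1-\bar\rho$, and the number of stages $K$. Set $b_0=\beta^{\rm init}$.
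2. **For** $k=0,\dots,K-1$:
   - Set $r=2^{-k}r_0$, $B=3\sqrt s\,r$, and
   $$\eta=\frac1B\min\Big\{1,\frac{\omega r^2}{64\sigma^2}\Big\},\qquad\Lambda=\log\frac{8d(K-k)^2}{s\delta},\qquad m=\Big\lceil\frac{16B\Lambda}{\omega\eta r^2}\Big\rceil.$$
   - Let $b'$ keep the $s$ entries of $b_k$ of largest magnitude, and set $z_1=0$.
   - For $t=1,\dots,m$, take a new observation $Y_t$ and set
   $$\beta_t=b'+B\nabla\Phi(z_t),\qquad z_{t+1}=z_t+\eta\big[\mathsf E_{q\sim\mathcal T(\Pi\beta_t)}M_1(q;Y_t)-\beta_t\big].$$
   - Set $b_{k+1}=m^{-1}\sum_{t=1}^m\beta_t$.
3. **Output:** $\widehat\beta=b_K$.

## 3 Theory of Computation and Estimation

Let $\mathcal B=\{\beta:\|\beta-\beta^*\|\le R\}$. The observations are i.i.d. and independent of $\beta^{\rm init}$. We use three conditions.

**Condition 3.1** Contraction$(\rho)$. Every $\widehat s$-sparse $\beta\in\mathcal B$ satisfies $\|M(\beta)-\beta^*\|\le\rho\|\beta-\beta^*\|$.

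WGNL assume that $Q(\cdot\,;\beta^*)$ is $\nu$-strongly concave and $\mu$-smooth, and that the gradient of $Q$ is Lipschitz at $\beta^*$ in its second argument, with constant $\gamma_1$ or $\gamma_2$. By their Lemma 5.2, these assumptions imply Condition 3.1. The factor is $\rho=\gamma_1/\nu$ for the maximization M-step and $\rho=1-2(\nu-\gamma_2)/(\nu+\mu)$ for the gradient M-step.

**Condition 3.2** Statistical-Error$(\epsilon,\delta,m)$. For each fixed $\widehat s$-sparse $\beta\in\mathcal B$, the bound $\|M_m(\beta)-M(\beta)\|_\infty\le\epsilon$ holds with probability at least $1-\delta$.

This is the statistical condition of WGNL. For the one-pass algorithm we use the following version.

**Condition 3.3** Additive-Noise$(\sigma)$. We have $M_n(\beta)=n^{-1}\sum_iM_1(\beta;Y_i)$ with $\mathbb EM_1(\beta;Y)=M(\beta)$. For each $\widehat s$-sparse $\beta\in\mathcal B$, each $j$ and each $|\theta|\le1/\sigma$,

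$$\mathbb E\exp\big\{\theta\,[M_1(\beta;Y)-M(\beta)]_j\big\}\le\exp(\theta^2\sigma^2).\tag{3.1}$$

The coordinates of the noise may be arbitrarily dependent. For sample averages, (3.1) is equivalent up to constants to Condition 3.2 holding at the parametric rate. In one direction, Chernoff's bound gives $\epsilon=2\sigma\sqrt{\log(2d/\delta)/m}$ for $m\ge\log(2d/\delta)$.

Conversely, suppose Condition 3.2 holds with half this $\epsilon$ for all such $m$ and $\delta$. By Cramér's theorem, the rate function of each coordinate is at least $y^2/\sigma^2$ for $|y|\le\sigma$. By convexity it is at least $|y|/\sigma$ elsewhere. Taking the Legendre transform gives (3.1).

### 3.1 Main Results

**Theorem 3.4.** Run Algorithm 3 with either T-step and with $\lambda\ge\epsilon$. Assume Contraction$(\rho)$ with $\bar\rho=\rho\Gamma<1$, Statistical-Error$(\epsilon,\delta/(JT),n/T)$, and

$$\max\Big\{\|\beta^{\rm init}-\beta^*\|,\ \frac{\sqrt s\,(\lambda+\epsilon)}{1-\bar\rho}\Big\}\le\frac RL.\tag{3.2}$$

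Then, with probability at least $1-\delta$, for all $t\le T$,

$$\|\beta^{(t)}-\beta^*\|\le\bar\rho^{\,t}\,\|\beta^{\rm init}-\beta^*\|+\frac{\sqrt s\,(\lambda+\epsilon)}{1-\bar\rho}.\tag{3.3}$$

For the rounding T-step, $\bar\rho<1$ holds exactly when

$$\rho<\frac1{\sqrt2}\qquad\text{or}\qquad\widehat s>\frac{s}{4\rho^2(1-\rho^2)}.\tag{3.4}$$

For either T-step, $\widehat s\ge2s/(1-\rho)$ gives $1-\bar\rho\ge(1-\rho)/2$.

*Proof.* The proof is in §5.1. □

The factor $J=d$ enters only through the failure probability. At the parametric rate it changes $\epsilon$ by at most a factor $\sqrt2$.

With Algorithm 1 and $\lambda=\epsilon$, Theorem 3.4 applies whenever the WGNL theorem does, and its bound is never larger. Indeed, their hypotheses imply

$$\alpha\le\tfrac14,\quad1+4\sqrt\alpha\le1/\rho,\quad\|\beta^{\rm init}-\beta^*\|\le R/2,\quad(\sqrt{\widehat s}+C'\sqrt s)\,\epsilon\le(1-\sqrt\rho)^2R,$$

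where the constant $C'$ from their proof exceeds one. Hence $\Gamma_1\le5/4$, $\bar\rho\le\sqrt\rho$ and $2\sqrt s\le\sqrt{\widehat s}$. So (3.2) holds, and (3.3) is at most $\rho^{t/2}R+\sqrt{\widehat s}\,\epsilon/(1-\sqrt\rho)$.

Algorithm 3 takes an upper bound on $\epsilon$ as an input, which the WGNL algorithm does not. If none is available, one can use Algorithm 1 with $\lambda=0$. The remark in §5.1 shows that the statistical error is then $O(\sqrt s\,\epsilon\,(1-\rho)^{-3/2})$, which still improves on (1.1).

In Theorem 3.4, $\epsilon$ is the error of a batch of size $n/T$. The next theorem removes this loss.

**Theorem 3.5.** Run Algorithm 4 with either T-step. Assume Contraction$(\rho)$ with $\bar\rho<1$, Additive-Noise$(\sigma)$, and $\|\beta^{\rm init}-\beta^*\|\le r_0\le R/(2L)$. Let $\delta\in(0,1)$, $K\ge1$ and $r_K=2^{-K}r_0$. Then $\|\widehat\beta-\beta^*\|\le r_K$ with probability at least $1-\delta$, and the number of observations used is at most

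$$\frac{C\sigma^2s}{(1-\bar\rho)^2r_K^2}\log\frac{ed}{s\delta}+\frac{CsK}{1-\bar\rho}\log\frac{edK}{s\delta}.\tag{3.5}$$

Suppose in addition that $\widehat s\ge2s/(1-\rho)$ and $\sigma^2\ge(1-\rho)r_0^2$. Let $K\ge0$ be the largest number of stages that $n$ observations allow. Then, with probability at least $1-\delta$,

$$\|\widehat\beta-\beta^*\|\le\frac{C\sigma}{1-\rho}\sqrt{\frac{s\log(ed/(s\delta))}{n}}.\tag{3.6}$$

*Proof.* The proof is in §5.1. □

Compared with the bound that follows from (1.1), the factor $\log n$ disappears, $\log d$ becomes $\log(ed/s)$, and $(1-\rho)^{-5/2}$ becomes $(1-\rho)^{-1}$. For $\sigma\asymp R\asymp r_0$, the sample size needed to halve the initial error falls from order $(1-\rho)^{-7}s\log d$ to $(1-\rho)^{-2}s\log(ed/s)$. With Algorithm 1, the admissible initial radius is smaller than that of WGNL by a factor of at most $1+\alpha$.

### 3.2 Implications for Specific Models

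**Gaussian Mixture Model:** Let $Y=Z\beta^*+V$, where $Z$ is a uniform sign and $V\sim N(0,I_d)$ is independent of $Z$. The maximization M-step is the average of $M_1(\beta;Y)=\tanh(\langle\beta,Y\rangle)Y$. WGNL treat large $\|\beta^*\|$. We consider weak separation, where $\rho$ is close to one.

**Corollary 3.6.** Let $0<\|\beta^*\|\le1$ and $\|\beta^{\rm init}-\beta^*\|\le\|\beta^*\|/8$. Algorithm 4, tuned using only $s,d,n,\delta$ and $\|\beta^{\rm init}\|$, satisfies

$$\|\widehat\beta-\beta^*\|\le\frac{C}{\|\beta^*\|}\sqrt{\frac{s\log(ed/(s\delta))}n}$$

with probability at least $1-\delta$.

*Proof.* Daskalakis et al. (2017) prove that, if $\langle\beta,\beta^*\rangle>0$, then

$$\|M(\beta)-\beta^*\|\le\exp\Big(-\tfrac12\min\big\{\|\beta\|,\ \langle\beta,\beta^*\rangle/\|\beta\|\big\}^2\Big)\|\beta-\beta^*\|.$$

Take $R=\|\beta^*\|/2$. On $\mathcal B$ the factor above is at most $\exp(-\|\beta^*\|^2/8)$, which is at most $\rho:=\exp(-\|\beta^{\rm init}\|^2/11)$.

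On $\mathcal B$ we also have $|M_1(\beta;Y)_j|\le|\langle\beta,Y\rangle|\,|Y_j|$. The two factors have sub-Gaussian norms $O(\|\beta^*\|)$ and $O(1)$, so (3.1) holds with $\sigma=C\|\beta^{\rm init}\|$ for a large $C$. Now apply (3.6) with Algorithm 1, $\widehat s=\lceil2s/(1-\rho)\rceil$ and $r_0=\|\beta^{\rm init}\|/7$. Here $L\le1.1$, so $2Lr_0\le R$, and $1-\rho\asymp\|\beta^*\|^2$. □

The relative error is small once $n\gg\|\beta^*\|^{-4}s\log(ed/s)$. Given the same $\rho$ and $\sigma$, the WGNL theorem would need $n\gtrsim\|\beta^*\|^{-14}s\log d$, and its error bound would scale as $\|\beta^*\|^{-4}$ instead of $\|\beta^*\|^{-1}$. For $s=d$ the corollary gives the dense rate of Wu and Zhou (2021).

**Regression Models:** WGNL verify their conditions for mixtures of regressions and for regression with missing covariates, and Theorem 3.4 accepts these inputs unchanged. In the first model $\rho\le1/2$, so $\widehat s=s$ is admissible.

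In the second, their Lemma 3.11 gives $1-\rho=[1-p(1+2b+2b^2)]/(1+b)$. Here $p$ is the missing probability and $b$ is a multiple of the squared signal-to-noise bound. Thus $\rho$ approaches one within their own range of parameters. Their $\epsilon$ grows like $\sqrt{\widehat s}$, so a smaller $\widehat s$ also reduces $\epsilon$. At equal batch sizes, the factor $(1-\rho)^{-3}$ in their statistical error becomes $(1-\rho)^{-3/2}$.

## 4 Theory of Optimality

An *instance* consists of an $s$-sparse $\beta^*$, an initial point $\beta^{\rm init}$, and two maps $M,\widehat M:\mathbb R^d\to\mathbb R^d$. The map $M$ is $\rho$-Lipschitz with $M(\beta^*)=\beta^*$, and $\|\widehat M(\beta)-M(\beta)\|_\infty\le\epsilon$ for every $\widehat s$-sparse $\beta$.

Every instance satisfies the WGNL conditions on $Q$ and $M_n$ on all of $\mathbb R^d$. To see this, take $Q(\beta';\beta)=-\|\beta'-M(\beta)\|^2/2$ and define $Q_n$ in the same way from $\widehat M$. Then $\mu=\nu=1$, $\gamma_1=\gamma_2=\rho$, and both implementations of the sample M-step equal $\widehat M$.

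An *$N$-query algorithm* knows $s,\widehat s,d,\rho,\epsilon$ and $\beta^{\rm init}$. It evaluates $\widehat M$ at $N$ adaptively chosen points, sparse or not, and returns $\widehat\beta$. It may use randomness and unlimited computation.

**Theorem 4.1.** Fix $\rho,\zeta\in(0,1)$ and $\alpha\in(0,1]$, and let $\Gamma_*$ be computed from $\alpha$. There are $c,C>0$, depending only on these numbers, with the following property. Let $s\ge C$, $\widehat s=\lfloor s/\alpha\rfloor$, $d\ge Cs$ and $N\le e^{cs}$. For every $N$-query algorithm there is an instance on which the following holds with probability at least $1-e^{-cs}$.

- If $\rho\Gamma_*>1$, then even for $\epsilon=0$,
$$\|\widehat\beta-\beta^*\|\ge(1-\zeta)\,\|\beta^{\rm init}-\beta^*\|>0.\tag{4.1}$$
- If $\rho\Gamma_*<1$, then
$$\|\widehat\beta-\beta^*\|\ge(1-\zeta)(1-\alpha)^{1/4}\,\frac{2\sqrt s\,\epsilon}{1-\rho\Gamma_*}.\tag{4.2}$$

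The ratio $\|\beta^{\rm init}-\beta^*\|/\|\beta^*\|$ can be made arbitrarily small.

*Proof.* The proof is in §5.2. □

Algorithm 3 makes at most $dT$ queries, so (3.4) is the exact threshold, apart from the case of equality. The theorem limits what can be deduced from the WGNL conditions. Its instances are not claimed to arise from likelihoods, and a particular model may have further structure to exploit. The next two propositions concern actual latent variable models.

**Proposition 4.2.** Let $d\ge s+\widehat s$ and $\widehat s<\rho^2s/[4(1-\rho)^2]$. There is a latent variable model whose population M-step is $\rho$-Lipschitz, and in which that M-step followed by hard truncation has a fixed point other than $\beta^*$.

*Proof.* Take disjoint sets $A,S$ of sizes $\widehat s,s$, and let $w=\mathbf 1_A-\alpha^{-1/2}\mathbf 1_S$, so that $\|w\|^2=2\widehat s$. Let $W=ww^\top/\|w\|^2$. Consider the model $Z\sim N(\beta,I_d)$ and $Y\mid Z\sim N(Z,\frac{\rho}{1-\rho}W)$. Its population M-step is $M(\beta)=\beta^*+\rho W(\beta-\beta^*)$.

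For $\beta^*=\alpha^{-1/2}(2/\rho-1)\mathbf 1_S$ we have $\langle w,\mathbf 1_A-\beta^*\rangle=2\widehat s/\rho$. Therefore

$$M(\mathbf 1_A)=\beta^*+w=\mathbf 1_A+2\alpha^{-1/2}(1/\rho-1)\mathbf 1_S.$$

The last coefficient is less than one, so hard truncation returns $\mathbf 1_A$. □

This is the EM analogue of the obstruction for iterative hard thresholding in Liu and Barber (2020). It shows that the T-step itself has to change.

**Proposition 4.3.** Let $\rho\in(0,1)$, $\sigma,r_0>0$ and $s\le d/2$. There is a latent variable model satisfying Contraction$(\rho)$ and Additive-Noise$(\sigma)$ on all of $\mathbb R^d$ in which

$$\inf_{\widehat\beta}\ \sup_{\|\beta^*\|_0\le s,\ \|\beta^*\|\le r_0}\mathbb P\Big(\|\widehat\beta-\beta^*\|\ge c\min\Big\{r_0,\ \frac{\sigma}{1-\rho}\sqrt{\frac{s\log(ed/s)}n}\Big\}\Big)\ge c.$$

*Proof.* Put $v=2\sigma^2/(1-\rho)^2$. Let $Z\sim N(\beta,(1-\rho)vI_d)$ and $Y\mid Z\sim N(Z,\rho vI_d)$. Then $M_1(\beta;Y)=\rho\beta+(1-\rho)Y$, whose noise is $N(0,2\sigma^2I_d)$. So both conditions hold.

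The sample mean is sufficient and has law $N(\beta^*,vI_d/n)$. For a sparse normal mean of norm at most $r_0$, the classical Fano bound gives error at least $c\min\{r_0,\sqrt{vs\log(ed/s)/n}\}$ with probability at least $c$; see Raskutti et al. (2011). □

Taking $\beta^{\rm init}=0$ shows that (3.6) is minimax optimal for fixed $\delta$, whenever it improves on the initial bound $r_0$.

## 5 Proof of Main Results

### 5.1 Proof of Results for Computation and Estimation

Both upper bounds rest on the following two lemmas. In each, $x\in\mathbb R^d$ is arbitrary and $\beta$ is any $s$-sparse vector.

**Lemma 5.1.** The output of Algorithm 1 satisfies $\|q-\beta\|\le\Gamma_1\|x-\beta\|$.

**Lemma 5.2.** The output of Algorithm 2 satisfies

$$\mathsf E_{q\sim\mathcal T(x)}\|q-\beta\|^2\le\frac{2}{1+\sqrt{1-s/\widehat s}}\,\|x-\beta\|^2.$$

Moreover, each atom satisfies $\|q-\beta\|\le4\|x-\beta\|$.

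The proofs are in §A.1 and §A.2. They charge a fixed loss to each of the $s$ coordinates of $\beta$, and show that each of the $\widehat s$ retained coordinates recovers a fraction $\alpha$ of that loss.

Several atoms are needed to reach $\Gamma_*$ when $\alpha<1$. Let $x$ have $s+\widehat s$ entries equal to one and the rest zero. Any $\widehat s$-sparse $q$ vanishes on $s$ of these entries. Setting $\beta=1+1/\alpha$ there gives $\|q-\beta\|^2\ge(1+\alpha)\|x-\beta\|^2$, whereas $\Gamma_*^2=1+\alpha/(1+u)^2$.

**Proof of Theorem 3.4:** Write $e_t=\|\beta^{(t)}-\beta^*\|$, and suppose that $e_t\le R/L$. By the lemmas, all atoms of $\mathcal T(\beta^{(t)})$ lie in $\mathcal B$. Let $\bar y=\mathsf E_qM(q)$. Condition 3.1 and Jensen's inequality give

$$\|\bar y-\beta^*\|\le\rho\,\mathsf E_q\|q-\beta^*\|\le\bar\rho\,e_t.\tag{5.1}$$

Given the earlier batches, the atoms are fixed and there are at most $J$ of them. By Condition 3.2 and a union bound, $\|y-\bar y\|_\infty\le\epsilon$ with conditional probability at least $1-\delta/T$.

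On this event, $\lambda\ge\epsilon$ gives $|\mathrm{soft}(y,\lambda)_j|\le|\bar y_j|$ for every $j$. We use this when $\beta_j^*=0$. For the at most $s$ other coordinates we use

$$|\mathrm{soft}(y,\lambda)_j-\beta_j^*|\le|\bar y_j-\beta^*_j|+\lambda+\epsilon.$$

Together with (5.1), these bounds yield

$$e_{t+1}\le\bar\rho\,e_t+\sqrt s\,(\lambda+\epsilon).\tag{5.2}$$

By (3.2), $e_0\le R/L$, and (5.2) preserves this inequality. Induction and a union bound over $t$ prove (3.3).

Next, $\rho\Gamma_*<1$ is equivalent to $2\rho^2-1<\sqrt{1-\alpha}$, which is (3.4). Finally, $\alpha\le(1-\rho)/2$ gives $\bar\rho\le\rho(1+\alpha)\le(1+\rho)/2$. □

*Remark on $\lambda=0$.* Algorithm 1 uses only the $\widehat s+1$ largest entries of its input. So Lemma 5.1 can be applied after restricting the input to these entries and the support of $\beta^*$, a set of size at most $3\widehat s$. As long as the truncated iterates $q^{(t)}$ stay in $\mathcal B$, they satisfy

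$$\|q^{(t+1)}-\beta^*\|\le\bar\rho\|q^{(t)}-\beta^*\|+\Gamma_1\sqrt{3\widehat s}\,\epsilon.$$

They stay in $\mathcal B$ if $q^{(0)}\in\mathcal B$ and $\Gamma_1\sqrt{3\widehat s}\,\epsilon\le(1-\bar\rho)R$. The choice $\widehat s=\lceil2s/(1-\rho)\rceil$ gives the rate quoted in §3.1.

**Proof of Theorem 3.5:** We first analyze one stage.

**Lemma 5.3.** Under the assumptions of Theorem 3.5, condition on the stages before $k$ and suppose that $\|b_k-\beta^*\|\le r=2^{-k}r_0$. Then $\|b_{k+1}-\beta^*\|\le r/2$ with probability at least $1-\delta_k$, where $\delta_k=\delta/[2(K-k)^2]$.

*Proof.* *Drift and noise.* For every $\beta\in\mathbb R^d$ we have $\|\Pi\beta-\beta^*\|\le\min\{2r_0,\|\beta-\beta^*\|\}$. Hence the atoms of $\mathcal T(\Pi\beta)$ lie in $\mathcal B$. Write

$$z_{t+1}-z_t=\eta(F_t+\xi_t),\qquad F_t=\mathsf E_{q\sim\mathcal T(\Pi\beta_t)}M(q)-\beta_t,\qquad\Delta_t=\beta_t-\beta^*.$$

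As in (5.1), $\|\Delta_t+F_t\|\le\bar\rho\|\Delta_t\|$. Therefore

$$2\langle\Delta_t,F_t\rangle+\|F_t\|^2\le-\omega\|\Delta_t\|^2.\tag{5.3}$$

A minimum of two numbers is at most their geometric mean, so $\eta\le\sqrt\omega\,r/(8B\sigma)\le1/(2\sigma)$. Let $\mathbb E_t$ denote expectation over $Y_t$ given the past. Convexity of the exponential, applied over atoms and over coordinates, turns (3.1) into

$$\mathbb E_t\exp(\eta\langle h,\xi_t\rangle)\le\exp(4\eta^2\sigma^2)\quad\text{whenever }\|h\|_1\le2.\tag{5.4}$$

*A deterministic lower bound.* Let $\mathcal V=\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$, where the $\mathbf e_j$ are the coordinate vectors. Let $\pi$ put mass $1/2$ on $0$ and mass $1/(4d)$ on each other point. Then $\Phi(z)=\log\sum_{v\in\mathcal V}\pi(v)e^{\langle v,z\rangle}$.

Since $b'$ is a best $s$-sparse approximation of $b_k$, we have $\|b'-\beta^*\|\le2r$. Thus $v^*=(\beta^*-b')/B$ is $2s$-sparse, $\|v^*\|^2\le4/(9s)$ and $\|v^*\|_1\le1$. Let $\pi^*$ put mass $|v_j^*|$ on $\mathrm{sign}(v^*_j)\mathbf e_j$ and the remaining mass on $0$. Its mean is $v^*$, and

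$$\mathrm{KL}(\pi^*\|\pi)\le\log\sum_v\frac{\pi^*(v)^2}{\pi(v)}\le\log\Big(2+\frac{16d}{9s}\Big)\le\log\frac{4d}s.$$

Set $\Psi(z)=\Phi(z)-\langle v^*,z\rangle$. Then $\Psi(0)=0$. By Jensen's inequality, $\Psi(z)\ge-\mathrm{KL}(\pi^*\|\pi)\ge-\log(4d/s)$ for all $z$.

*A supermartingale.* Let $\pi_t(v)\propto\pi(v)e^{\langle v,z_t\rangle}$. Its mean is $\nabla\Phi(z_t)=v^*+\Delta_t/B$. Since $\|v-v^*\|_1\le2$ on $\mathcal V$,

$$\begin{aligned}\mathbb E_t\,e^{\Psi(z_{t+1})-\Psi(z_t)}&=\sum_v\pi_t(v)\,e^{\eta\langle v-v^*,F_t\rangle}\,\mathbb E_t\,e^{\eta\langle v-v^*,\xi_t\rangle}\\&\le\exp\Big(\frac\eta B\langle\Delta_t,F_t\rangle+\frac{\eta^2}2\|F_t\|_\infty^2+4\eta^2\sigma^2\Big)\\&\le\exp\Big(-\frac{\eta\omega}{2B}\|\Delta_t\|^2+4\eta^2\sigma^2\Big).\end{aligned}$$

The first inequality uses (5.4) and Hoeffding's lemma under $\pi_t$. The second uses $\eta\le1/B$ and (5.3). Iterating,

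$$\mathbb E\exp\Big(\Psi(z_{m+1})+\frac{\eta\omega}{2B}\sum_{t=1}^m\|\Delta_t\|^2-4m\eta^2\sigma^2\Big)\le1.$$

Note that $\Lambda=\log(4d/s)+\log(1/\delta_k)$. By Markov's inequality and the lower bound on $\Psi$, with probability at least $1-\delta_k$,

$$\|b_{k+1}-\beta^*\|^2\le\frac1m\sum_{t=1}^m\|\Delta_t\|^2\le\frac{2B\Lambda}{\omega\eta m}+\frac{8B\eta\sigma^2}\omega\le\frac{r^2}8+\frac{r^2}8.\qquad\square$$

Since $\sum_k\delta_k\le\delta$, induction gives $\|b_K-\beta^*\|\le r_K$ with probability at least $1-\delta$. With $i=K-k$, stage $k$ uses at most

$$1+\frac{144s}\omega\Big(1+\frac{64\sigma^2}{\omega\,4^ir_K^2}\Big)\log\frac{8d\,i^2}{s\delta}$$

observations. Summing over $i=1,\dots,K$ gives (3.5).

If $\sigma^2\ge(1-\rho)r_0^2$, then $\sigma^2/(\omega r_K^2)\ge4^K$, so the first term of (3.5) dominates up to a constant. By maximality of $K$, running $K+1$ stages would take more than $n$ observations. Solving this inequality for $r_K$ and using $\omega\ge(1-\rho)/2$ gives (3.6). □

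### 5.2 Proof of Results for Optimality

**Proof of Theorem 4.1:** We build a random instance on which, with high probability, every query receives the same answer.

*The parameter.* For $p_0\in(0,\alpha)$ define

$$H(p_0)=\Big(\frac{1-p_0^2/\alpha}{1-p_0}\Big)^{1/2}.$$

If $\alpha<1$, take $p_0=1-\sqrt{1-\alpha}$, for which $H=\Gamma_*$. If $\alpha=1$, only (4.1) needs proof. In that case $H(p_0)\to\sqrt2=\Gamma_*$ as $p_0\to1$, and we fix $p_0$ with $\rho H>1$.

Let $k=s-1$, $D=\lceil k/p_0\rceil$ and $p=k/D$. Draw a uniform $k$-subset $S$ of $[D]=\{1,\dots,D\}$. For $b>0$, to be chosen, and arbitrary $a>0$, set

$$\beta^*=b\mathbf 1_S+a\mathbf e_{D+1},\qquad\beta^{\rm init}=z=bp\mathbf 1_{[D]}+a\mathbf e_{D+1}.$$

Then $z=\mathbb E\beta^*$ and $\|z-\beta^*\|^2=V:=b^2k(1-p)$. A large $a$ makes the relative initial error as small as desired.

*Distance from a fixed point.* Fix $q\in\mathbb R^d$ and a small $\xi>0$. The law of $\mathbf 1_S$ is that of $D$ independent Bernoulli$(p)$ variables conditioned to sum to $k$. This event has probability at least $1/(D+1)$, because $k$ is the mode. Hoeffding's inequality therefore gives

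$$\mathbb P\big(\langle q-z,\beta^*-z\rangle>\xi\sqrt V\,\|q-z\|\big)\le(D+1)e^{-2\xi^2k(1-p)}.\tag{5.5}$$

Outside this event,

$$\|q-\beta^*\|^2\ge(1-\xi)\big(V+\|q-z\|^2\big).\tag{5.6}$$

If $q$ is $\widehat s$-sparse, then $\|q-z\|^2\ge(D-\widehat s)b^2p^2$. Also $1+(D-\widehat s)b^2p^2/V\to H^2$ as $s\to\infty$. So for large $s$, (5.6) implies

$$\|q-\beta^*\|\ge(1-\xi)H\sqrt V\quad\text{if }\|q\|_0\le\widehat s.\tag{5.7}$$

*The maps.* Let $\theta=\min\{1,(1-\xi)\rho H\}$. For (4.1), take $\xi$ so small that $\theta=1$, and set $b=1$ and $\epsilon=0$. For (4.2), we may assume $\epsilon>0$, and we set $b=2\epsilon/(1-\theta)$. In both cases $(1-\theta)b=2\epsilon$. Define

$$M(\beta)=\beta^*+\min\Big\{\theta,\ \frac{\rho\|\beta-\beta^*\|}{\sqrt V}\Big\}(z-\beta^*),\qquad y=\theta z+(1-\theta)a\mathbf e_{D+1}+\epsilon\mathbf 1_{[D]}.$$

Put $\widehat M(\beta)=M(\beta)+\epsilon(\mathbf 1_{[D]}-2\cdot\mathbf 1_S)$ for $\widehat s$-sparse $\beta$, and $\widehat M(\beta)=y$ otherwise. The map $M$ is $\rho$-Lipschitz and fixes $\beta^*$, so this is an instance.

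The vector $y$ does not depend on $S$. If a sparse $q$ satisfies (5.7), the minimum in $M(q)$ equals $\theta$. The identity $(1-\theta)b=2\epsilon$ then gives $\widehat M(q)=y$.

*Conclusion.* Fix the internal randomness of the algorithm, and run it with the answer $y$ to every query. This produces $N$ queries and an output, none of which depends on $S$. By (5.5), all $N+1$ points satisfy (5.6), except with probability at most

$$(N+1)(D+1)e^{-2\xi^2k(1-p)}.$$

This is at most $e^{-cs}$ for small $c$ and large $s$. When all the points satisfy (5.6), induction over the queries shows that the actual run coincides with the simulated one. Its output then satisfies $\|\widehat\beta-\beta^*\|\ge\sqrt{(1-\xi)V}$. Averaging over the internal randomness, the same probability bound holds for some fixed $S$.

For $\xi\le\zeta$ this proves (4.1). In the second case,

$$\sqrt V=\frac{2\epsilon\sqrt{k(1-p)}}{1-(1-\xi)\rho\Gamma_*},\qquad\frac{k(1-p)}s\to\sqrt{1-\alpha}.$$

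Taking $\xi$ small and then $s$ large proves (4.2). □

## 6 Conclusion

Under the WGNL conditions, sparse EM can be made to converge geometrically when $2\rho^2-1<\sqrt{1-s/\widehat s}$. When the inequality is reversed, no algorithm using subexponentially many M-steps has such a guarantee. For sample-average M-steps, a single pass over the data attains the minimax rate of the model class, including its dependence on $\rho$.

We have not addressed initialization or hypothesis testing. It also remains open whether the threshold constant can be lowered by using the fact that an actual EM map increases a likelihood.

## A Proof of Results for the T-step

Both lemmas are trivial if $\|x\|_0\le\widehat s$, so assume otherwise. After changing signs and rescaling, we may suppose that $x\ge0$ and $\tau=1$. Let $S$ be a set of exactly $s$ indices containing the support of $\beta$.

### A.1 Proof of Lemma 5.1

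Let $G=\Gamma_1^2>1$, $\kappa=G/(G-1)$ and $f_j=(q_j-\beta_j)^2-G(x_j-\beta_j)^2$. We claim that

$$f_j\le\kappa\big(\mathbb 1\{j\in S\}-\alpha\,\mathbb 1\{j\in A\}\big).\tag{A.1}$$

Summing (A.1) gives $\sum_jf_j\le\kappa(s-\alpha\widehat s)=0$, which is the lemma.

Maximizing over $\beta_j$ shows that $f_j\le\kappa(q_j-x_j)^2$ for every $j$. There are four cases.

- If $j\in S\setminus A$, then $q_j=0$ and $x_j\le1$, so $f_j\le\kappa$.
- If $j\in S\cap A$, then $f_j\le\kappa u^2=\kappa(1-\alpha)$.
- If $j\notin S\cup A$, then $f_j=-Gx_j^2\le0$.
- If $j\in A\setminus S$, then $f_j=(x_j-u)^2-Gx_j^2$, which decreases in $x_j\ge1$. Hence $f_j\le h^2-G$ with $h=1-u$. By (2.1) we have $(G-h)^2=G$, and also $\alpha=2h-h^2$. These identities give $(G-1)(G-h^2)=\alpha G$, that is, $h^2-G=-\alpha\kappa$.

This proves (A.1). □

### A.2 Proof of Lemma 5.2

Let $G=\Gamma_*^2=2/(1+u)\in(1,2]$. Then $G^2/[4(G-1)]=1/\alpha$. Put

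$$t_1=\frac12+\frac1G=1+\frac u2,\qquad t_2=\frac G{2(G-1)}=\frac1{1-u}\ge t_1.$$

Algorithm 2 acts on each coordinate as follows.

| Range of $x_j$ | $p_j$ | $a_j$ |
|---|---|---|
| $[0,1/2]$ | $0$ | $1$ |
| $[1/2,t_1]$ | $G(x_j-1/2)$ | $1$ |
| $[t_1,t_2]$ | $1$ | $G(x_j-1/2)$ |
| $[t_2,\infty)$ | $1$ | $x_j$ |

**A Scalar Inequality:** For every $j$,

$$p_j(a_j^2+1)\le Gx_j^2.\tag{A.2}$$

This is trivial in the first range. In the second it reads $2x_j-1\le x_j^2$. In the fourth it follows from $(G-1)x_j^2\ge(G-1)t_2^2=1/\alpha\ge1$. In the third, $a_j^2+1-Gx_j^2$ is a convex function of $x_j$, and it is nonpositive at both endpoints by the adjacent cases.

**The Mean Square Bound:** Define

$$f_j=\mathsf E(q_j-\beta_j)^2-G(x_j-\beta_j)^2=p_ja_j^2-Gx_j^2+2\beta_j(Gx_j-p_ja_j)-(G-1)\beta_j^2.$$

We claim that

$$f_j\le\alpha^{-1}\mathbb 1\{j\in S\}-p_j.\tag{A.3}$$

For $j\notin S$ this is (A.2). For $j\in S$ in one of the first three ranges, we have $0\le Gx_j-p_ja_j\le G/2$. Maximizing over $\beta_j$ and using (A.2) gives

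$$f_j\le-p_j+\frac{G^2}{4(G-1)}=\alpha^{-1}-p_j.$$

For $j\in S$ in the fourth range, $q_j=x_j$, so $f_j\le0\le\alpha^{-1}-1$. Summing (A.3) gives $\sum_jf_j\le s/\alpha-\widehat s=0$, as required.

**The Bound for Each Atom:** Fix an outcome $A$ and let $E=\|x_{S^c}\|^2$. We bound $\|q-x_S\|^2$ in three parts.

- For $j\in A\setminus S$ we have $x_j>1/2$ and $q_j\le2x_j$. These coordinates contribute at most $4E$, and $|A\setminus S|\le4E$.
- For $j\in S\setminus A$ we have $p_j<1$, so $x_j\le t_1\le3/2$. Since $|S\setminus A|\le|A\setminus S|$, these coordinates contribute at most $9E$.
- For $j\in S\cap A$, the table gives $-(1-p_j)/2\le x_j-a_j\le u/2$. Since $su^2\le\widehat s-s$, these coordinates contribute at most
$$\frac14\Big(\widehat s-s+\sum_{j\in S}(1-p_j)\Big)=\frac14\sum_{j\notin S}p_j\le\frac E4.$$
The last step uses $2p_j\le Gx_j^2\le2x_j^2$, which follows from (A.2).

Thus $\|q-x_S\|^2\le14E$. Since $\|x-\beta\|^2=\|x_S-\beta\|^2+E$, the Cauchy–Schwarz inequality yields

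$$\|q-\beta\|\le\|x_S-\beta\|+\sqrt{14E}\le\sqrt{15}\,\|x-\beta\|\le4\|x-\beta\|.\qquad\square$$
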